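# RANK-FL: Near-Optimal Sample Complexity for Every Generalized Gini Objective in Bounded Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common route to fairness in federated learning is to sort the losses of $d$ client groups and give the $r$-th largest a weight $w_r$, where $w_1\ge\dots\ge w_d\ge0$. We ask how many stochastic loss and gradient evaluations such an objective requires when the ranks are unknown. For convex losses on $n$-dimensional domains, with bounded observed losses and gradients, we give the worst-case answer for every weight vector, up to logarithmic factors and a constant rescaling of the accuracy $\epsilon$. When $\epsilon\le w_1-w_d$, it is
$$\epsilon^{-2}\Big[n+d\Big(\sum_{r\le n}w_r\Big)^2+dn\sum_{r>n}w_r^2\Big].$$
For Euclidean Lipschitz problems we give a sharper bound, and show that it is tight in the same sense for a family of weights that includes GIFAIR-FL, the average of the worst $k$ groups, and the worst group. For GIFAIR-FL with equally weighted groups, fixed relative penalty and fixed strong convexity, the optimal error after $N$ evaluations is $\min\{\sqrt{\min(d,n)/N},\,N^{-1/3}\}$ up to logarithms. We count evaluations only. The server computation of our algorithm is exponential in $n$.

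## 1. Introduction

Phones, vehicles and factory sensors can now train a shared model without giving up their data. Federated learning (FL) usually does so by minimizing an average loss (McMahan et al. 2017), which can leave some groups of devices poorly served.

Yue, Nouiehed and Al Kontar (2021) address this with GIFAIR-FL. They penalize all pairwise gaps between group losses and show that the penalty amounts to weighting each group by its rank. Taking one client per group gives individual fairness. Their stated convergence rates match those of FedAvg but, as they point out, the analysis needs exact ranks. Their learning bound also contains a term that does not vanish as the sample grows.

In practice, ranks must be inferred from samples. General methods for rank-weighted objectives use about $d/\epsilon^2$ samples, which is enough to estimate the loss of every group. Under individual fairness, $d$ is the number of devices. This cost is known to be necessary for protecting the single worst group. We determine what is necessary for all other rank weightings.

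**Contribution:** Each statement below holds up to logarithmic factors and a constant rescaling of $\epsilon$.

- For bounded convex problems, we determine the minimax sample complexity of **every nonnegative, nonincreasing rank weighting** (Theorems 1 and 2). The same formula holds for finite hypothesis classes with randomized predictors.
- In that class, GIFAIR-FL costs no more than the plain average, **whatever the number of groups**. The average of the worst $k$ groups costs $(n+d\min\{1,n/k\})/\epsilon^2$.
- For Euclidean Lipschitz problems, with or without strong convexity, we prove a sharper upper bound for all such weights. It is tight for GIFAIR-FL with equally weighted groups and for every top-$k$ average (Theorem 3). In particular, the $1/N$ rate of strongly convex averaging is unattainable once ranks must be sampled.

**Organization:** Sec. 2 gives the setting and related work. Sec. 3 presents the algorithm, RANK-FL, and its guarantee. Sec. 4 gives the lower bounds, and Sec. 5 concludes. Proofs are in the Appendix.

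## 2. Background

**Notation:** There are $d\ge2$ groups, and $h=\lfloor d/2\rfloor$. The parameter set $\Theta\subset\mathbb R^n$ is a known convex body. The population loss of group $i$ is $L_i(\theta)$, and $L=(L_1,\dots,L_d)$. For $v\in\mathbb R^d$, the sorted entries are $v_{(1)}\ge\dots\ge v_{(d)}$, and $A_k(v)$ is the mean of the $k$ largest. We use $c$ and $C$ for positive absolute constants, and $\epsilon\in(0,1/2]$.

**Access to clients:** A *query* sends a model $\theta$ to a group $i$ of the server's choice. The group returns a pair $(\hat L,\hat g)$ computed from a fresh sample. Here $\mathbb E\hat L=L_i(\theta)$, and $\mathbb E\hat g=\nabla L_i(\theta)$ is a subgradient. The cost of an algorithm is its worst-case expected number of queries.

**Assumption 1.** Each $L_i$ is convex, $\hat L\in[0,1]$, and $|\langle\hat g,y-y'\rangle|\le1$ for all $y,y'\in\Theta$.

**Assumption 2.** $\Theta$ contains $0$ and has Euclidean diameter at most 1, $\|\hat g\|\le1$, and each $L_i$ is $\mu$-strongly convex for a known $\mu\in[0,1]$.

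The *bounded class* consists of all problems satisfying Assumption 1, and there we set $\mu=0$. The *Euclidean class* consists of those satisfying both assumptions.

**Defining fairness:** Fix $w_1\ge\dots\ge w_d\ge0$ with sum 1. The generalized Gini objective (Weymark 1981) is
$$H_w(\theta)=\mathcal R(L(\theta)),\qquad \mathcal R(v)=\sum_{r=1}^dw_rv_{(r)}.$$
The *error* of an output $\hat\theta$ is $\mathbb EH_w(\hat\theta)-\min_\Theta H_w$.

**Definition 1.** The *fairness profile* of $w$ is
$$\rho_s=\sum_{r\le s}(w_r-w_{d+1-r}),\qquad 0\le s\le h .$$

Thus $\rho_s$ is the weight of the $s$ worst groups minus that of the $s$ best. It is nondecreasing and concave in $s$.

**Example 1.** With equally weighted groups, GIFAIR-FL minimizes $\frac1d\sum_iL_i+\lambda\sum_{i<j}|L_i-L_j|$. This is $H_w$ with $w_r=1/d+\lambda(d+1-2r)$. The weights are nonnegative when the relative penalty $\kappa=\lambda/\lambda_{\max}=\lambda d(d-1)$ is at most 1. The profile is $\rho_s=2\lambda s(d-s)$, which lies between $\kappa s/d$ and $2\kappa s/d$.

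For the top-$k$ average with $k\le h$, the profile is $\rho_s=\min\{s/k,1\}$.

### 2.1 Literature Overview

**Fair and group-robust learning:** Agnostic FL minimizes the worst loss (Mohri et al. 2019), and superquantile FL minimizes a top-$k$ average (Pillutla et al. 2021). For the worst loss, the optimal dependence on the number of groups is about $d/\epsilon^2$ (Haghtalab et al. 2022, Soma et al. 2022). Soma et al. extend the upper bound to arbitrary rank weights, while their lower bound concerns the worst loss. Zhang et al. (2023) and Wang and Yang (2023) treat top-$k$ averages, with worst-case cost again linear in $d$. The latter also prove an $\Omega(d/\epsilon^2)$ bound for a restricted family of update rules, with no constraint on the dimension.

**Nested expectations:** Sampling pairs of groups turns GIFAIR-FL into a conditional stochastic program with a nonsmooth outer function. For such programs, sample average approximation uses about $n/\epsilon^4$ samples (Hu et al. 2020a). Biased SGD uses $\epsilon^{-4}$, or $1/(\mu\epsilon^3)$ under strong convexity (Hu et al. 2020b). Zhang and Lan (2020) show that a nonsmooth outer function can force $\epsilon^{-2}$ samples despite strong convexity. Multilevel Monte Carlo (Giles 2008) has been used to estimate the tail risk of a fixed model (Giles and Haji-Ali 2019) and to optimize tail risk when losses are observed exactly (Levy et al. 2020).

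**Features of RANK-FL:** The algorithm splits the ranks into bands and treats each band in one of three ways. The first is the primal-dual method of Soma et al. The third combines ideas of Hu et al. (2020b) and Levy et al. (2020). The second replaces the number of groups by the dimension, using a multilevel estimate of a top-$k$ average whose cost is proportional to $d/k$ and which needs no gaps between the losses. This estimate, the update that combines all three methods, and the matching lower bounds are our contributions.

## 3. RANK-FL: A Global Model for Rank-Based Fairness

Let $\epsilon_\mu=\sqrt{\epsilon\max\{\epsilon,\mu\}}$. Define
$$N_0=n/\epsilon^2\ \text{ in the bounded class},\qquad N_0=1/\epsilon_\mu^2\ \text{ in the Euclidean class}.$$
These are the classical costs of minimizing an average (Nemirovski and Yudin 1983). Our bounds are stated in terms of
$$\Lambda=N_0+\max_{s\le h:\ \rho_s\ge\epsilon_\mu}\ \frac{d\rho_s^2}{s\,\epsilon^2}\,\min\{s,\ n,\ \rho_s^2N_0\},\tag{1}$$
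where an empty maximum is 0. Write $\iota=\log(2\Lambda)$.

We first rewrite the objective.

**Lemma 1.** There are coefficients $a_k^\pm\ge0$ such that
$$\mathcal R(v)=w_{h+1}\sum_iv_i+\sum_{k\le h}\big[a_k^+A_k(v)+a_k^-A_k(-v)\big],\qquad \rho_s=\sum_{k\le h}(a_k^++a_k^-)\min\{1,s/k\}.$$

Let $s_1$ be the least $s$ with $\rho_s\ge\epsilon_\mu$, or $h+1$ if there is none. The terms with $k<s_1$ have total coefficient below $\epsilon_\mu$, and the algorithm ignores them. A *band* consists of the terms with one sign and with $s\le k<2s$, where $s\in\{s_1,2s_1,4s_1,\dots\}$ and $s\le h$. It has the form
$$\phi(v)=a\,\mathbb E_kA_k(\pm v),\qquad a\le2\rho_s,$$
where $k$ is drawn in proportion to its coefficient. By (1), $d/s\le\Lambda$ for each band, so there are $O(\iota)$ bands.

A band has Type I, II or III according as the minimum in (1) at its value of $s$ equals $s$, $n$ or $\rho_s^2N_0$, with ties broken in that order. Type III does not occur in the bounded class, where $\rho_s^2N_0\ge n$.

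Queries at a point $\theta$ carry information about the tangent losses
$$\ell_i(y)=L_i(\theta)+\langle\nabla L_i(\theta),y-\theta\rangle .$$
The next two lemmas supply the estimators for Types II and III. In both, $k\le h$, $\alpha=k/d$, the sign is fixed, and all queries are made at $\theta$.

**Lemma 2.** Suppose Assumption 1 holds, and let $\delta=2^{-j}$ for an integer $j\ge1$. With $O\big(\alpha^{-1}\delta^{-2}\log^4\frac2{\alpha\delta}\big)$ queries one can construct a function $X$ such that, for every $y\in\Theta$,
$$\mathbb E\big(X(y)-A_k(\pm\ell(y))\big)^2\le C\delta^2 .$$

**Lemma 3.** Suppose Assumptions 1 and 2 hold, and let $\beta\in(0,1/2]$. There is a vector $g$ with $\|g\|\le1$ such that, for every $y\in\Theta$,
$$A_k(\pm\ell(\theta))-A_k(\pm\ell(y))\le\langle g,\theta-y\rangle+6\beta .$$
For each $\delta\in(0,1/2]$, a vector $X$ with $\mathbb E\|X-g\|^2\le9\delta^2$ can be computed from $O\big(\alpha^{-1}\delta^{-2}\beta^{-2}\log\frac2{\alpha\beta}\big)$ queries.

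### 3.1 Algorithm

Let $\mathcal Y\subset\Theta$ be an $\epsilon$-net in the norm with unit ball $\Theta-\Theta$, chosen so that $|\mathcal Y|\le(3/\epsilon)^n$. For a distribution $\pi$ on $\mathcal Y$, write $\bar\pi$ for its mean and $\pi(Z)$ for the expectation of a function $Z$. Let $\pi_0$ be uniform.

> **Algorithm 1: RANK-FL**
>
> **Data:** $T=\lceil\iota^4\Lambda\rceil$, $V=C\iota^3\Lambda\epsilon^2/n$ and $\eta=\epsilon/V$. Set $\nu_0=\epsilon T$ in the Euclidean class and $\nu_0=0$ in the bounded class.
>
> For $t=1,\dots,T$:
>
> 1. Let $\pi_t$ minimize $\eta^{-1}\mathrm{KL}(\pi\|\pi_0)+\frac{\nu_0}2\|\bar\pi\|^2+\sum_{t'<t}f_{t'}(\pi)$. Make all queries of this round at $\theta_t=\bar\pi_t$.
> 2. Query a uniformly random group. Set $g_t=dw_{h+1}\hat g$ and $Z_t\equiv0$.
> 3. Add each band's contribution to the vector $g_t$ or the function $Z_t$, as described below.
> 4. In the bounded class, add $\langle g_t,\cdot-\theta_t\rangle$ to $Z_t$ and then reset $g_t=0$.
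> 5. Clip $Z_t$ to $[-1/\eta,1/\eta]$, and set $f_t(\pi)=\langle g_t,\bar\pi\rangle+\pi(Z_t)+\frac\mu4\|\bar\pi-\theta_t\|^2$.
>
> **Return** $\hat\theta=\frac1T\sum_t\theta_t$.

**Type I.** We have $\phi(v)=a\max_{q\in Q}\langle q,\pm v\rangle$, where $Q$ is the Minkowski average over $k$ of the sets $\{q\in[0,1/k]^d:\sum_iq_i=1\}$. With $\eta'=\sqrt{\log d/(dT)}$, let
$$q_t=\arg\max_{q\in Q}\Big\{\sum_{t'<t}\langle q,\hat v_{t'}\rangle-\frac1{\eta'}\sum_iq_i\log q_i\Big\}.$$
Query a group drawn from $q_t$ and add $\pm a\hat g$ to $g_t$. Then query a uniformly random group $i$, and let $\hat v_t$ equal $\pm d\hat L$ in coordinate $i$ and 0 elsewhere.

**Types II and III.** Let $\beta=2^{-J}$ be the largest power of two not exceeding $\epsilon/(2\iota\rho_s)$. Set
$$p=\frac sd\ \text{ for Type II},\qquad p=\frac{s\epsilon^2}{d\rho_s^2}\ \text{ for Type III}.$$
Draw $k$ from the band. Choose level $l\in\{1,\dots,J\}$ with probability $p4^{-l}$, and contribute nothing with the remaining probability.

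Let $X_l$ be the estimate with $\delta=2^{-l}$ from Lemma 2 (Type II) or Lemma 3 (Type III), and let $X_0=0$. The contribution is
$$a\,4^l(X_l-X_{l-1})/p .$$
It is added to $Z_t$ for Type II and to $g_t$ for Type III. The random choice of level follows Blanchet and Glynn (2015) and Asi et al. (2021).

**Remark 1.** The two regularizers in Step 1 do different jobs. The functions $Z_t$ need not be convex, and the entropy term controls them at a price proportional to $n$. The quadratic term controls the vectors $g_t$ with no dependence on $n$. This lets each band use its cheapest method.

### 3.2 Convergence Guarantees

**Theorem 1.** In either class, and for every nonnegative nonincreasing $w$ with sum 1, RANK-FL has error at most $C\epsilon$ and makes at most $C\Lambda\log^{10}(2\Lambda)$ queries in expectation.

**Remark 2.** In the bounded class with $\epsilon\le w_1-w_d$, formula (1) has a closed form. Let $W_s=\sum_{r\le s}w_r$. Since $W_s-s/d\le\rho_s\le W_s$,
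$$\epsilon^2\Lambda\asymp n+dM,\qquad M=\max_{s\le d}W_s^2\min\{1,n/s\}.$$
Put $K=W_n^2+n\sum_{r>n}w_r^2$. Cauchy–Schwarz gives $M\le2K$, and $w_r\le W_r/r$ gives $K\le(1+\log d)M$. This yields the formula in the abstract.

**Remark 3.** With unequal client weights and $\lambda\le\lambda_{\max}$, the GIFAIR-FL objective equals $(1-\kappa)F_0+\kappa H_{w'}$. Here $\kappa=\lambda d(d-1)$, $w'_r=2(d-r)/(d(d-1))$, and $F_0$ is a known mixture of client losses. If the assumptions hold for each client, one adds a stochastic gradient of $(1-\kappa)F_0$ in Step 2. The proof treats it like the linear term of Lemma 1, so the upper bound is unchanged.

### 3.3 Discussion and Limitations

Theorem 1 bounds queries. The server stores a distribution on a net of exponential size, and we have not tried to minimize communication rounds. Clients must also supply fresh samples on demand. The allocation in Lemma 2 is very uneven: it measures many groups roughly and a few precisely.

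## 4. Optimality of RANK-FL

**Theorem 2.** For every $n$, $d$, $\epsilon$ and $w$ as above, any algorithm for the bounded class that makes at most $c\Lambda$ expected queries has error at least $c\epsilon$ on some instance with $\Theta=[0,1]^n$.

For the Euclidean class, let $s_*$ be the least $s$ with $\rho_s\ge\frac34\rho_h$, and define
$$\chi(w)=\max\Big\{1,\ \max_{1\le s\le s_*}\frac{\rho_s^2/s}{\rho_h^2/s_*}\Big\}.$$
Set $\chi=1$ for uniform weights. Every top-$k$ average has $\chi=1$, as does its mixture with the plain average. GIFAIR-FL has $\chi\le4$, because $\rho_s\le2\kappa s/d$ and $\rho_h\ge\kappa/2$.

**Theorem 3.** For every $n$, $d$, $\epsilon$, $\mu$ and $w$ as above, any algorithm for the Euclidean class that makes at most $c\Lambda/\chi(w)$ expected queries has error at least $c\epsilon$ on some instance.

The hard instances have linear or quadratic sample losses, so smoothness does not help. Both bounds hold even if a query reveals the whole sample loss.

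The table gives the order of $\Lambda$ for $k\le d/2$ and $\kappa\ge2\epsilon_\mu$. Each entry is tight in the sense of Theorems 1–3. The first and last rows recover known rates.

| Objective | Bounded class | Euclidean class |
|---|---|---|
| Average | $n/\epsilon^2$ | $N_0$ |
| GIFAIR-FL (Example 1) | $n/\epsilon^2$ | $N_0+\kappa^2\epsilon^{-2}\min\{d,n,\kappa^2N_0\}$ |
| Top-$k$ average | $(n+d\min\{1,n/k\})/\epsilon^2$ | $N_0+\frac dk\epsilon^{-2}\min\{k,n,N_0\}$ |
| Worst group | $(n+d)/\epsilon^2$ | $d/\epsilon^2$ |

**Remark 4.** For fixed $\kappa,\mu>0$, the Euclidean GIFAIR-FL entry is of order $\epsilon^{-2}\min\{d,n,1/\epsilon\}$. Inverting it gives the error rate in the abstract.

**Remark 5.** Let $w_r\propto r^{-\zeta}$ in the bounded class, with $n\le d$ and $\epsilon\le w_1-w_d$. By Remark 2, $\epsilon^2\Lambda$ is of order $n$ for $\zeta<1/2$, of order $d^{2\zeta-1}n^{2-2\zeta}$ for $1/2<\zeta<1$, and of order $d$ for $\zeta>1$. A polynomial dependence on the number of groups therefore begins at $\zeta=1/2$.

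**Remark 6.** Theorems 1 and 2 also hold for a class of at most $2^n$ hypotheses with arbitrary losses in $[0,1]$, when a randomized predictor is compared with the best hypothesis. For the upper bound, take $\Theta$ to be the simplex over the hypotheses and $\mathcal Y$ its vertices. The proof uses the dimension only through $\log|\mathcal Y|$. For the lower bound, take the vertices of the cube as hypotheses. The hard losses are linear, so a randomized predictor has the losses of its mean.

## 5. Conclusion

For bounded convex problems, the fairness profile determines the sample complexity of every generalized Gini objective, up to logarithms and a constant rescaling of the accuracy. The number of groups matters only when the weights concentrate on few of them. Two questions are left open here: whether (1) can be attained in polynomial time for all weights, and what the Euclidean complexity is when $\chi(w)$ is large.

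## Appendix

## A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

Let $c_k=w_k-w_{k+1}\ge0$. Summation by parts gives
$$\mathcal R(v)=w_d\sum_iv_i+\sum_{k<d}c_k\,kA_k(v).$$
For $k>h$, substitute $kA_k(v)=\sum_iv_i+(d-k)A_{d-k}(-v)$. This gives the first identity, with $a_k^+=kc_k$ and $a_k^-=kc_{d-k}\mathbf 1\{d-k>h\}$.

Next, $w_r-w_{d+1-r}=\sum_{k=r}^{d-r}c_k$. Hence $\rho_s=\sum_{k<d}c_k\min\{k,d-k,s\}$, which is the second identity. ∎

### A.2 Proof of Lemma 2

The queries below do not depend on $y$. Fix $y$ and put $v=\pm\ell(y)$. A query to group $i$ gives the unbiased observation $\pm(\hat L+\langle\hat g,y-\theta\rangle)\in[-2,2]$ of $v_i$. We use the formula of Rockafellar and Uryasev (2000): for uniformly random $i$,
$$A_k(v)=\min_\tau\{\tau+\alpha^{-1}\mathbb E_i(v_i-\tau)_+\},\tag{2}$$
and the minimum is attained at $\tau=v_{(k)}$.

**Part I: Construction.** Let $z=\log\frac2{\alpha\delta}$ and $e_l=2^{1-l}$, so that $e_j=2\delta$. For a given group and $l\ge1$, let $U_l$ be the mean of $\lceil C_0z/e_l^2\rceil$ observations, minus $e_l$. Let $U_0=-2$.

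For each $l=1,\dots,j$, draw
$$m_l=\lceil4z^2e_l^2/(\alpha\delta^2)\rceil$$
groups independently and uniformly, and compute fresh copies of $U_{l-1}$ and $U_l$ for each. This takes $O(z^4/(\alpha\delta^2))$ queries in total.

There are $e^{O(z)}$ estimates. By Hoeffding's inequality, for a large enough constant $C_0$, all of them satisfy $U_l\in[v_i-2e_l,v_i]$ with probability at least $1-\delta^2$. In the analysis we replace each $U_l$ by its projection onto this interval. This changes the output with probability at most $\delta^2$ and preserves independence between draws.

Let $\tau$ range over the grid of spacing $\delta$ in $[-2,2]$. To each draw at level $l$ attach
$$Y=\big[(U_l-\tau)_+-(U_{l-1}-\tau)_+\big]/m_l .$$
Put $\gamma=z/(\alpha\delta)$ and $\hat S(\tau)=\sum(Y+\gamma Y^2)$, where the sum is over all draws. Define $X(y)$ as $\min_\tau\{\tau+\hat S(\tau)/\alpha\}$, clipped to $[-2,2]$.

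The expectations telescope, so $\sum\mathbb EY=S(\tau):=\mathbb E(U_j-\tau)_+$. Both estimates in a draw lie in $[v_i-4e_l,v_i]$. Therefore
$$|Y|\le\frac{4e_l}{m_l}\mathbf 1\{v_i>\tau\},\qquad\gamma|Y|\le\frac{\delta}{ze_l}\le\frac12 .\tag{3}$$

**Part II: Bounding $X$ from below.** For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$, an inequality used in a similar way by Cesa-Bianchi et al. (2007). Independence gives $\mathbb Ee^{-\gamma\hat S(\tau)}\le e^{-\gamma S(\tau)}$. So $\hat S(\tau)\ge S(\tau)-4\alpha\delta$ except with probability $e^{-4z}$.

Since $U_j\ge v_i-4\delta$, formula (2) gives $\tau+S(\tau)/\alpha\ge A_k(v)-4\delta$. If the deviation bound holds at every grid point, then $X(y)\ge A_k(v)-8\delta$.

**Part III: Bounding $X$ from above.** Let $\tau_*$ be the least grid point that is at least $v_{(k)}$. At most a fraction $\alpha$ of the groups have $v_i>\tau_*$. By (3), at $\tau_*$,
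$$\sum\mathbb EY^2\le\sum_l\frac{16\alpha e_l^2}{m_l}\le\frac{4j\alpha^2\delta^2}{z^2}.$$
As $j\le1.5z$, this gives $3\gamma\sum\mathbb EY^2\le18\alpha\delta$.

For $|x|\le1/2$ we have $e^{x+x^2}\le1+x+3x^2$. The same exponential moment argument shows that $\hat S(\tau_*)\le S(\tau_*)+22\alpha\delta$ except with probability $e^{-4z}$. Since $U_j\le v_i$, we also have $\tau_*+S(\tau_*)/\alpha\le A_k(v)+\delta$. Thus $X(y)\le A_k(v)+23\delta$.

The total failure probability is at most $\delta^2+(4/\delta+2)e^{-4z}\le2\delta^2$, and the error never exceeds 4. The mean squared error is therefore $O(\delta^2)$. ∎

### A.3 Proof of Lemma 3

Let $v=\pm L(\theta)$. One *draw* picks a uniformly random group $i$ and produces a score $U$ and a vector $G$:

- $U$ is the signed mean of $O(\beta^{-2}\log\frac2{\alpha\beta})$ observed losses, plus independent uniform noise on $[0,\beta]$.
- $G=\pm\hat g$ comes from one further query.

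The score has a continuous law, and $|U-v_i|\le2$. By Hoeffding's inequality, $|U-v_i|\le2\beta$ except with probability $\alpha\beta/2$. Hence $\mathbb E[|U-v_i|\mathbf 1_E]\le3\alpha\beta$ for every event $E$ of probability $\alpha$.

Choose $\tau$ with $\mathbb P(U>\tau)=\alpha$, and let $q_i=\mathbb P(U>\tau\mid i)/k$. Then $q\in[0,1/k]^d$ and $\sum_iq_i=1$, so $A_k(v')\ge\langle q,v'\rangle$ for all $v'$.

Among events of probability $\alpha$, the event $\{U>\tau\}$ maximizes $\mathbb E[U\mathbf 1_E]$. Comparing it with the event that $i$ belongs to a fixed set of $k$ largest entries gives $\langle q,v\rangle\ge A_k(v)-6\beta$. The first claim follows with
$$g=\pm\sum_iq_i\nabla L_i(\theta)=\alpha^{-1}\mathbb E[G\,\mathbf 1\{U>\tau\}].$$

Now take $m=\lceil\alpha^{-1}\delta^{-2}\rceil$ draws. Let $X$ be $1/(\alpha m)$ times the sum of $G$ over the $\lfloor\alpha m\rfloor$ highest scores. Define $X'$ in the same way, but summing over the scores above $\tau$. Then $\mathbb E\|X'-g\|^2\le1/(\alpha m)\le\delta^2$.

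The two index sets are nested, and the second has size $B\sim\mathrm{Bin}(m,\alpha)$. So
$$\mathbb E\|X-X'\|^2\le\frac{\mathbb E(B-\lfloor\alpha m\rfloor)^2}{(\alpha m)^2}\le\frac{\alpha m+1}{(\alpha m)^2}\le2\delta^2 .$$
The triangle inequality in $L^2$ finishes the proof. ∎

## B. Proof of Theorem 1

We adapt the usual analysis of follow-the-regularized-leader (see Shalev-Shwartz 2012) to two regularizers.

**Lemma 4.** Let $\mathcal P$ be a closed convex set of distributions on a finite set $\mathcal Y$ of vectors, containing the uniform distribution $\pi_0$. Let $\nu_0,\nu\ge0$ and
$$f_t(\pi)=\langle g_t,\bar\pi\rangle+\pi(Z_t)+\tfrac\nu2\|\bar\pi-\bar\pi_t\|^2,\qquad|Z_t|\le1/\eta,$$
where $\pi_t$ minimizes $\Phi_t(\pi)=\eta^{-1}\mathrm{KL}(\pi\|\pi_0)+\frac{\nu_0}2\|\bar\pi\|^2+\sum_{t'<t}f_{t'}(\pi)$ over $\mathcal P$. Then, for all $\pi\in\mathcal P$ and with $0/0=0$,
$$\sum_t[f_t(\pi_t)-f_t(\pi)]\le\frac{\log|\mathcal Y|}\eta+\frac{\nu_0}2\|\bar\pi\|^2+\sum_t\Big[\eta\,\pi_t(Z_t^2)+\frac{\|g_t\|^2}{2(\nu_0+t\nu)}\Big].$$

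**Proof.** The minimizer $\pi_t$ has full support. Its first-order optimality condition gives
$$\Phi_{t+1}(\pi)-\Phi_t(\pi_t)-f_t(\pi_t)\ge\Big[\frac{\mathrm{KL}(\pi\|\pi_t)}\eta+\pi(Z_t)-\pi_t(Z_t)\Big]+\Big[\frac{\nu_0+t\nu}2\|\bar\pi-\bar\pi_t\|^2+\langle g_t,\bar\pi-\bar\pi_t\rangle\Big].$$
By the Gibbs variational principle, the first bracket is at least $-\eta^{-1}\log\pi_t(e^{-\eta Z_t})-\pi_t(Z_t)$. This is at least $-\eta\pi_t(Z_t^2)$, since $e^{-x}\le1-x+x^2$ for $|x|\le1$. The second bracket is at least $-\|g_t\|^2/(2(\nu_0+t\nu))$.

Take $\pi=\pi_{t+1}$ and sum over $t$. Then use $\Phi_1\ge0$ and $\Phi_{T+1}(\pi_{T+1})\le\Phi_{T+1}(\pi)$. ∎

Write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and $\ell^t$ for the vector of tangent losses at $\theta_t$. By Assumption 1, $H_w$ is 1-Lipschitz in the norm defining the net. So we can fix $y\in\mathcal Y$ with $H_w(y)\le\min H_w+\epsilon$. Since $\Lambda\ge1/\epsilon$, we have $J=O(\iota)$ and $\log|\mathcal Y|=O(n\iota)$.

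**Part I: Cost and second moments.** In a band of Type II or III, level $l$ is chosen with probability $p4^{-l}$, and its cost is proportional to $4^l$ up to logarithms. By Lemmas 2 and 3 and the choice of $p$, the band makes $O(\iota^5)$ expected queries per round. There are $O(\iota)$ bands and $T$ rounds, so the total is $O(\Lambda\iota^{10})$.

The difference $X_l-X_{l-1}$ has second moment $O(4^{-l})$. The band's contribution therefore has second moment $O(\iota\rho_s^2/p)$, pointwise in the case of Type II. By (1),
$$\rho_s^2/p\le\Lambda\epsilon^2/n\ \text{ for Type II},\qquad\rho_s^2/p\le\Lambda/N_0\ \text{ for Type III}.$$
The gradients from Step 2 and from Type I bands have total coefficient at most $dw_{h+1}+\rho_h\le3$. In the bounded class they are moved into $Z_t$, and there $\Lambda\epsilon^2/n\ge1$. Summing over bands, before clipping,
$$\mathbb E_tZ_t(y')^2\le V\quad\text{for all }y'\in\mathcal Y,\qquad\mathbb E_t\|g_t\|^2\le C\iota^3\Lambda/N_0.\tag{4}$$
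Clipping changes $Z_t(y')$ by at most $\eta Z_t(y')^2$. It thus changes the conditional mean by at most $\eta V=\epsilon$.

**Part II: One band.** Let $\bar v=\frac1T\sum_tL(\theta_t)$, and let $g_t^\phi$ and $Z_t^\phi$ be the contributions of a band $\phi$. We claim that
$$\mathbb E\phi(\bar v)\le\frac1T\sum_t\mathbb E\big[\phi(\ell^t(y))+\langle g_t^\phi,\theta_t-y\rangle+\pi_t(Z_t^\phi)-Z_t^\phi(y)\big]+\frac{C\epsilon}\iota.\tag{5}$$

*Type I.* Here $\Lambda\ge d\rho_s^2/\epsilon^2\ge d$, so $\eta'\le1/d$. Put $v_t=\pm L(\theta_t)$. Then $\mathbb E_t\hat v_t=v_t$ and $\mathbb E_t\hat v_{t,i}^2\le d$. Apply Lemma 4 on $Q$, with $Z_t=-\hat v_t$ and no vector or quadratic terms:
$$\mathbb E\max_{q\in Q}\sum_t\langle q-q_t,\hat v_t\rangle\le\frac{\log d}{\eta'}+\eta'dT .$$
Also $\mathbb E_te^{\eta'(v_{t,i}-\hat v_{t,i})}\le e^{\eta'^2d}$, so $\mathbb E\max_i\sum_t(v_{t,i}-\hat v_{t,i})$ obeys the same bound. Adding the two,
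$$\mathbb E\phi(\bar v)\le\frac aT\sum_t\mathbb E\langle q_t,v_t\rangle+4a\sqrt{d\log d/T}.$$
The last term is at most $8\epsilon/\iota$. Finally,
$$a\langle q_t,v_t\rangle=a\langle q_t,\pm\ell^t(y)\rangle+\mathbb E_t\langle g_t^\phi,\theta_t-y\rangle,$$
and the first term on the right is at most $\phi(\ell^t(y))$. This proves (5).

*Type II.* Since $\phi$ is convex, $\ell^t$ is affine and $\theta_t=\bar\pi_t$,
$$\phi(\bar v)\le\frac1T\sum_t\phi(\ell^t(\theta_t))\le\frac1T\sum_t\pi_t(\phi\circ\ell^t).$$
The levels telescope, so $\mathbb E_tZ_t^\phi=a\,\mathbb E_tX_J$. By Lemma 2, this is within $Ca\beta=O(\epsilon/\iota)$ of $\phi\circ\ell^t$ at every point. This proves (5).

*Type III.* The same telescoping and Lemma 3 give
$$\phi(\ell^t(\theta_t))-\phi(\ell^t(y))\le\mathbb E_t\langle g_t^\phi,\theta_t-y\rangle+9a\beta .$$
Convexity of $\phi$ then proves (5).

**Part III: Proving convergence.** The linear term of Lemma 1 satisfies (5) with no error, using the gradient from Step 2.

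The ignored terms form a convex function $\phi_0$ that is $\epsilon_\mu$-Lipschitz in the maximum norm. Hence
$$\phi_0(\ell^t(\theta_t))-\phi_0(\ell^t(y))\le\epsilon+\tfrac\mu4\|\theta_t-y\|^2 .$$
For $\mu\le\epsilon$ this follows from Assumption 1. For $\mu>\epsilon$ it follows from $\sqrt{\epsilon\mu}\,x\le\epsilon+\mu x^2/4$.

The map $\mathcal R$ is monotone and commutes with adding a constant to all entries. Therefore
$$H_w(\hat\theta)\le\mathcal R(\bar v),\qquad\mathcal R(\ell^t(y))\le H_w(y)-\tfrac\mu2\|\theta_t-y\|^2 .$$
Now add the bounds for all terms of Lemma 1. Step 4 leaves $\langle g_t,\theta_t-y\rangle+\pi_t(Z_t)-Z_t(y)$ unchanged, and clipping costs at most $2\epsilon$. We obtain
$$\mathbb EH_w(\hat\theta)-H_w(y)\le\frac1T\,\mathbb E\sum_t[f_t(\pi_t)-f_t(\delta_y)]+C\epsilon,$$
where $\delta_y$ is the point mass at $y$.

Apply Lemma 4 with $\nu=\mu/2$, and use (4). After division by $T$, the first three terms of its bound total at most
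$$\frac{V\log|\mathcal Y|}{\epsilon T}+\frac\epsilon2+\epsilon=O(\epsilon).$$
The last term vanishes in the bounded class. In the Euclidean class,
$$\sum_{t\le T}\frac1{\epsilon T+t\mu/2}\le\frac{2\iota}{\max\{\epsilon,\mu\}}=2\iota\epsilon N_0,$$
so it contributes $O(\iota^4\Lambda\epsilon/T)=O(\epsilon)$. ∎

## C. Proofs of the Lower Bounds

We combine Assouad's method with the hidden-arm argument of Auer et al. (2002).

Consider $m$ *blocks*, each made of $u$ *cells* of $b$ *sources*. Independently, draw a uniform $\sigma\in\{\pm1\}^m$ and mark one uniformly random source in each cell. An unmarked source returns samples from $P_0$. A marked source in block $j$ returns samples from $P_{\sigma_j}$.

**Lemma 5.** Suppose $\mathrm{KL}(P_0\|P_{\pm1})\le4\Delta^2$. If an algorithm makes at most $N=mb/(1024\Delta^2)$ expected queries under every assignment of these laws to the sources, then the fraction $\omega$ of signs it guesses wrongly satisfies $\mathbb E\omega\ge1/4$.

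**Proof.** Fix $j$ and condition on the signs and marks of the other blocks. Stop the algorithm, with an arbitrary guess, if it is about to exceed $8N/m$ queries in block $j$. Let $\mathbb Q_0$ be the law of the stopped transcript when block $j$ has no marks, and let $N_i$ count the queries to source $i$.

By the chain rule, the divergence from $\mathbb Q_0$ to the law with marked set $I$ and either sign is at most $4\Delta^2\sum_{i\in I}\mathbb E_{\mathbb Q_0}N_i$. Each source lies in $I$ with probability $1/b$, so the average divergence is at most $32\Delta^2N/(mb)=1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. The stopped algorithm thus errs on $\sigma_j$ with probability at least $3/8$.

By Markov's inequality, the probability of being stopped, averaged over $j$, is at most $1/8$. ∎

Below we use $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12\pm\Delta))\le4\Delta^2$ for $\Delta\le1/4$. It suffices to treat the two summands of (1) separately.

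### C.1 Proof of Theorem 2

Let $\Theta=[0,1]^n$. A source in block $j$ draws two independent bits $B_+,B_-$ and returns the sample loss
$$B_+(1-\theta_j)+B_-\theta_j .$$
This satisfies Assumption 1. Both bits are fair, except that $B_{\sigma_j}$ has mean $\frac12+\Delta$ at a marked source.

An unmarked source has mean loss $\frac12$. A marked one has mean loss $\frac12+\Delta|\theta_j-\theta_j^*|$, where $\theta_j^*=(1+\sigma_j)/2$. We guess $\sigma_j$ by the sign of $\hat\theta_j-\frac12$. A wrong guess leaves every marked source of that block with loss at least $\frac12+\frac\Delta2$.

**Part I: The fairness term.** Fix $s\le h$ with $\rho_s\ge\epsilon$. Take
$$m=\min\{s,n\},\qquad u=\lfloor s/m\rfloor,\qquad b=\lfloor d/s\rfloor,\qquad\Delta=\epsilon/(4\rho_s).$$
Each source is one group, and any remaining groups have constant loss $\frac12$. All group losses are at least $\frac12$, and $\min H_w=\frac12$.

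The wrongly guessed blocks contain $t=\omega mu$ marked groups, and $\omega s/2\le t\le s$. Since $W_t$ is concave in $t$ and $W_s\ge\rho_s$,
$$H_w(\hat\theta)-\tfrac12\ge\tfrac\Delta2W_t\ge\tfrac\Delta4\,\omega\rho_s .$$
By Lemma 5, the error is at least $\epsilon/64$ unless the cost exceeds
$$\frac{mb}{1024\Delta^2}\ge\frac{d\rho_s^2\min\{s,n\}}{128\,s\,\epsilon^2}.$$

**Part II: The term $N_0$.** Take $m=n$, $u=b=1$ and $\Delta=\epsilon/4$. Every group answers a query by sampling a uniformly random source. All groups then have the same loss, and the error is at least $\frac\Delta2\mathbb E\omega$. By Lemma 5, this is at least $\epsilon/32$ unless the cost exceeds $n/(64\epsilon^2)$. ∎

### C.2 Proof of Theorem 3

Let $\Theta$ be the Euclidean ball of radius $\frac12$ about 0. A source returns $\xi\in\{\pm1\}$, with mean 0 if it is unmarked and $2\Delta\sigma_j$ if it is marked. We guess $\sigma_j$ by the sign of $\hat\theta_j$.

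**Part I: The fairness term.** Assume $\rho_h\ge\epsilon_\mu$, since otherwise the maximum in (1) is empty. Put
$$\Lambda_*=\frac{d\rho_h^2}{s_*\epsilon^2}\min\{s_*,n,\rho_h^2N_0\}.$$
Every term of that maximum is at most $\chi\Lambda_*$. For $s\le s_*$ this follows from the definition of $\chi$. For $s>s_*$ it holds because $\rho_s\le\rho_h$ and $\min\{s,x\}/s$ is nonincreasing in $s$. So it suffices to prove a bound of order $\Lambda_*$. Take
$$s=\min\{16s_*,h\},\quad m=\lfloor\min\{s_*,n,\rho_h^2N_0\}\rfloor,\quad u=\lfloor s/m\rfloor,\quad b=\lfloor h/s\rfloor,\quad\Delta=\frac\epsilon{128\rho_h}.$$
Then $m\ge1$ and $mb/(1024\Delta^2)\ge c\Lambda_*$. From $m\le\rho_h^2N_0$ we also get
$$2\Delta\sqrt m\le\tfrac1{64},\qquad2\mu m\Delta^2\le\tfrac1{64}\Delta\rho_h.\tag{6}$$

Each source in block $j$ serves a pair of groups, whose sample losses are
$$\tfrac12+\tfrac\mu2\|\theta\|^2\pm\tfrac14(\theta_j-\xi).$$
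The remaining groups have loss $\frac12+\frac\mu2\|\theta\|^2$. Both assumptions hold.

Let $D_{(1)}\ge\dots\ge D_{(h)}$ be the values $|\theta_j-\mathbb E\xi|$ over all sources, padded with zeros. By the symmetry within pairs,
$$H_w(\theta)=\tfrac12+\tfrac\mu2\|\theta\|^2+\tfrac14\sum_{r\le h}(w_r-w_{d+1-r})D_{(r)} .$$

Suppose the cost is at most $mb/(1024\Delta^2)$. By Lemma 5, $\omega\ge1/8$ with probability at least $1/8$. On this event, $t=\omega mu\ge s/16$ marked sources have $|\hat\theta_j-\mathbb E\xi|\ge2\Delta$. Hence $H_w(\hat\theta)\ge\frac12+\frac12\Delta\rho_t$. There are two cases, in which we pad $\sigma$ with zeros to length $n$.

- If $s=16s_*$, then $\rho_t\ge\frac34\rho_h$. At $\theta=\Delta\sigma$, every source has $|\theta_j-\mathbb E\xi|=\Delta$. So $H_w(\Delta\sigma)\le\frac12+\frac12\mu m\Delta^2+\frac14\Delta\rho_h$.
- If $s=h$, then $\rho_t\ge\rho_h/16$ by concavity. Also $b=1$, so every source is marked and $H_w(2\Delta\sigma)=\frac12+2\mu m\Delta^2$.

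By (6), both comparison points lie in $\Theta$, and in both cases the gap is at least $\Delta\rho_h/64=\epsilon/8192$. The error is therefore at least $c\epsilon$.

**Part II: The term $N_0$.** Take $m=u=b=1$ and $\Delta=\epsilon_\mu/8$. Give every group the sample loss $\frac12+\frac\mu2\|\theta\|^2-\frac14\xi\theta_1$.

A wrong guess gives $H_w(\hat\theta)\ge\frac12$. The point with $\theta_1=\sigma_1\epsilon/(16\epsilon_\mu)$ and all other coordinates zero has $H_w\le\frac12-\epsilon/512$. By Lemma 5, the error is at least $c\epsilon$ unless the cost exceeds $N_0/16$. ∎
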